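# A short proof of strong convergence for a viscosity proximal algorithm with a set-valued operator in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

MSC 2010 Classifications: Primary 47J25; Secondary 47H04, 47H09, 65K05.

Keywords and phrases: Set-valued operators, Convex minimization, Viscosity approximation, Quadratic penalty.

**Abstract** Consider a closed convex set $K$ in a real Hilbert space, a proper lower semicontinuous convex function $F$ on $K$ with resolvent $J_\lambda^F$, a contraction $f:K\to K$, and a multivalued quasi-nonexpansive mapping $T$ with $Tp=\{p\}$ at its fixed points. Suppose that $\Omega:=Fix(T)\cap\operatorname{argmin}_K F$ is nonempty and that $I-T\circ J_\lambda^F$ is demiclosed at $0$. We give a short proof of Sow's theorem that the iteration

$$\begin{cases} y_n=\theta_nx_n+(1-\theta_n)u_n,\quad u_n\in T(J_\lambda^Fx_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}\tag{0.1}$$

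with $\alpha_n,\theta_n\in(0,1)$, converges strongly to a point of $\Omega$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\theta_n(1-\theta_n)>0$. The proof rests on one recursive inequality and one weak limit. It needs no preliminary bound on the iterates, no division into monotone and non-monotone cases, and no form of Maingé's lemma. We also show that the weaker nonemptiness hypothesis printed in the original statement cannot replace $\Omega\neq\emptyset$.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $CB(K)$ is the collection of nonempty closed bounded subsets of $K$. For a mapping $T:K\to CB(K)$, write $Fix(T)=\{x\in K:x\in Tx\}$. Equilibria of games and solutions of differential inclusions are familiar instances of set-valued fixed points. In terms of the Pompeiu–Hausdorff distance

$$\mathcal H(A,B)=\max\Big\{\sup_{x\in A}d(x,B),\ \sup_{y\in B}d(y,A)\Big\},$$

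one calls $T$ *quasi-nonexpansive* when $\mathcal H(Tx,Tp)\le\|x-p\|$ for every $x\in K$ and $p\in Fix(T)$.

Given a proper lower semicontinuous convex function $F:K\to(-\infty,+\infty]$ and $\lambda>0$, the proximal point algorithm of Martinet [13] and Rockafellar [15] looks for a minimizer by iterating the resolvent

$$J_\lambda^Fx=\operatorname*{argmin}_{u\in K}\Big[F(u)+\frac1{2\lambda}\|x-u\|^2\Big].$$

Güler [8] showed that its convergence can be merely weak. A standard remedy is to average each step with a fixed anchor, following Halpern [9], or with the value of a contraction, following Moudafi [14]. Sow [17, Theorem 3.2] used the second remedy, in the form (0.1), to approximate a point of

$$\Omega:=Fix(T)\cap\operatorname{argmin}_{u\in K}F(u).$$

One hypothesis of that theorem has to be corrected. It assumes $Fix(T\circ J_\lambda^F)\ne\emptyset$, and its proof identifies this set with $\Omega$. The identification can fail when $\Omega$ is empty, and the printed statement is then false (Example 4.2). We assume $\Omega\neq\emptyset$ and keep all the other hypotheses. Since the conclusion exhibits a point of $\Omega$, this covers every instance in which the printed statement is true.

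The difficulty in theorems of this kind is that the distance from $x_n$ to the intended limit need not decrease. We know of three ways of dealing with it.

**Two cases.** Sow bounds the iterates and then argues separately according to whether the distances decrease, using lemmas of Xu [20] and Maingé [11]. The method is Maingé's. For single-valued predecessors of the theorem, see [12, 19, 2].

**A stronger lemma on sequences.** Saejung and Yotkaew [16] moved the case analysis into a lemma on real sequences. This shortens the rest of the argument, as in the proof of Khatibzadeh and Mohebbi [10, Theorem 2.3] for a constant anchor. The recent finite-dimensional treatment of Barros et al. uses another such lemma [3, Lemma 3.1]. Aoyama [1] obtains short proofs of related results by reducing them to general convergence theorems.

**A scaled residual.** The cases can be avoided by placing the squared residual, divided by $\alpha_n$, in the error term of Xu's lemma. We recall this device from work on split fixed point problems; see Wang and Xu [18] and Yao, Liou and Postolache [22]. It is the simplest earlier route known to us, and the closest to ours. For (0.1), with intended limit $x^*$, it gives the error term

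$$2\langle f(x^*)-x^*,x_{n+1}-x^*\rangle-\frac{(1-\alpha_n)\theta_n(1-\theta_n)}{\alpha_n}\|x_n-u_n\|^2.\tag{1.1}$$

In the usual form of the argument, one then bounds the iterates, shows that the upper limit of (1.1) is finite, extracts a weak limit of $x_n$, and transfers that limit to $x_{n+1}$.

We keep the scaled residual but need only one of these four steps, the extraction of a weak limit. The idea is to write $f(x_n)$ as a convex combination of a fixed vector $w$ and a vector no farther from $x^*$ than $x_n$ is. We expand the squared norm and retain the negative term involving $w$, as is done for a constant anchor in [10, (2.4)]. The error is then governed by a sum of two squares,

$$\|w-y_n\|^2+M_n\|x_n-u_n\|^2,\qquad M_n\to\infty.$$

This is a quadratic penalty for the problem of projecting $w$ onto $\Omega$. Along any subsequence on which it is bounded, the first square gives weak compactness and the second makes the residual vanish. The classical convergence argument for penalty methods therefore applies directly.

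## 2 Preliminaries

We use the following textbook facts; see [5]. A bounded sequence in $H$ has a weakly convergent subsequence, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. Weak convergence is written $\rightharpoonup$.

The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and for $z\in C$,

$$z=P_Cx\iff\langle x-z,p-z\rangle\le0\quad\text{for all }p\in C.\tag{2.1}$$

The resolvent $J=J_\lambda^F$ is firmly nonexpansive, and $Fix(J)=\operatorname{argmin}_KF$. In particular,

$$\|Jx-p\|^2+\|x-Jx\|^2\le\|x-p\|^2\qquad(x\in K,\ p\in Fix(J)).\tag{2.2}$$

For finitely many vectors $z_i\in H$ and weights $t_i\ge0$ with sum $1$, expanding the inner products gives

$$\Big\|\sum_it_iz_i\Big\|^2=\sum_it_i\|z_i\|^2-\sum_{i<j}t_it_j\|z_i-z_j\|^2.\tag{2.3}$$

**Definition 2.1.** For $S:K\to CB(K)$, we say that $I-S$ is *demiclosed at $0$* if $z\in Sz$ whenever $z_n\in K$, $z_n\rightharpoonup z$ and $d(z_n,Sz_n)\to0$.

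The next lemma identifies the solution set. Its proof uses the standard description of a fixed point set by half-spaces (compare [4]).

**Lemma 2.2.** *Let $F$ be as above, and let $T:K\to CB(K)$ be quasi-nonexpansive with $Tp=\{p\}$ for all $p\in Fix(T)$. Suppose that $\Omega\ne\emptyset$, and put $J=J_\lambda^F$ and $S=T\circ J$. Then*

$$\|u-p\|^2+\|x-Jx\|^2\le\|x-p\|^2\qquad(x\in K,\ u\in Sx,\ p\in\Omega).\tag{2.4}$$

*Moreover, $Fix(S)=\Omega$, and this set is closed and convex.*

*Proof.* As $Tp=\{p\}$, we have $\|u-p\|\le\mathcal H(T(Jx),Tp)\le\|Jx-p\|$. So (2.4) follows from (2.2). The set

$$C=\{z\in K:\ \|u-z\|^2\le\|x-z\|^2\text{ for all }x\in K,\ u\in Sx\}$$

is closed and convex, because each defining inequality is affine in $z$ once $\|z\|^2$ is cancelled. By (2.4), $\Omega\subset C$. Taking $x=z$ in the definition of $C$ shows that $C\subset Fix(S)$. Finally, let $z\in Sz$. Then (2.4), with $x=u=z$ and any $p\in\Omega$, gives $Jz=z$. Hence $z$ minimizes $F$ and $z\in Tz$, so $Fix(S)\subset\Omega$. □

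## 3 Main Result

We first record the algorithm of [17].

**Algorithm 3.1.** Step 0. Fix $\lambda>0$, sequences $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ and a point $x_0\in K$.

Step 1. For $n=0,1,2,\dots$, select any $u_n\in T(J_\lambda^Fx_n)$ and set

$$y_n=\theta_nx_n+(1-\theta_n)u_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\tag{3.1}$$

**Theorem 3.2.** *Suppose that $K$ is a nonempty closed convex subset of a real Hilbert space, $F:K\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, and $f:K\to K$ is a contraction with constant $b\in(0,1)$. Let $T:K\to CB(K)$ be quasi-nonexpansive, with $Tp=\{p\}$ for all $p\in Fix(T)$. Assume that $\Omega=Fix(T)\cap\operatorname{argmin}_KF$ is nonempty, that $I-T\circ J_\lambda^F$ is demiclosed at $0$, and that*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $\liminf_n\theta_n(1-\theta_n)>0$.

*Then every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to the unique $x^*\in\Omega$ satisfying*

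$$\langle x^*-f(x^*),x^*-p\rangle\le0\qquad\text{for all }p\in\Omega.\tag{3.2}$$

*Proof.* By Lemma 2.2 and Banach's principle, the contraction $P_\Omega\circ f$ has a unique fixed point $x^*$. By (2.1), it is the unique solution of (3.2) in $\Omega$. The hypotheses and the algorithm do not depend on the choice of origin, so we take $x^*=0$. Put

$$w=\frac{f(0)}{1-b},\qquad g_n=\frac{f(x_n)-f(0)}{b},\qquad\gamma_n=(1-b)\alpha_n.$$

Then $\|g_n\|\le\|x_n\|$, and $\|u_n\|\le\|x_n\|$ by (2.4). Also, (3.2) reads $\langle w,p\rangle\le0$, whence

$$\|w-p\|\ge\|w\|\qquad\text{for all }p\in\Omega.\tag{3.3}$$

*The recursion.* Apply (2.3) to the convex combinations $y_n=\theta_nx_n+(1-\theta_n)u_n$ and

$$x_{n+1}=\gamma_nw+b\alpha_ng_n+(1-\alpha_n)y_n.$$

Dropping the two nonpositive terms that involve $g_n$, we get

$$\begin{aligned}\|y_n\|^2&\le\|x_n\|^2-\theta_n(1-\theta_n)\|x_n-u_n\|^2,\\ \|x_{n+1}\|^2&\le\gamma_n\|w\|^2+b\alpha_n\|x_n\|^2+(1-\alpha_n)\|y_n\|^2-\gamma_n(1-\alpha_n)\|w-y_n\|^2.\end{aligned}$$

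Substituting the first line into the second gives

$$\|x_{n+1}\|^2\le(1-\gamma_n)\|x_n\|^2+\gamma_n\big[\|w\|^2-(1-\alpha_n)\Phi_n\big],\tag{3.4}$$

where

$$\Phi_n=\|w-y_n\|^2+\frac{\theta_n(1-\theta_n)}{\gamma_n}\|x_n-u_n\|^2.$$

*The weak limit.* We claim that $L:=\liminf\Phi_n\ge\|w\|^2$. We may suppose that $L<\infty$. Along a subsequence on which $\Phi_n\to L$, the vectors $y_n$ are bounded, so we may also arrange that $y_n\rightharpoonup z$. Since $\theta_n(1-\theta_n)/\gamma_n\to\infty$, on this subsequence we have

$$\|x_n-y_n\|\le\|x_n-u_n\|\to0.$$

Thus $x_n\rightharpoonup z$ along it, and demiclosedness and Lemma 2.2 give $z\in\Omega$. By weak lower semicontinuity and (3.3), $L\ge\|w-z\|^2\ge\|w\|^2$.

*Conclusion.* Let $\varepsilon>0$. By the claim and $\alpha_n\to0$, the bracket in (3.4) is at most $\varepsilon$ from some index $N$ on. For $n\ge N$ we then have $\|x_{n+1}\|^2-\varepsilon\le(1-\gamma_n)(\|x_n\|^2-\varepsilon)$, and hence

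$$\|x_{n+1}\|^2\le\varepsilon+\|x_N\|^2\prod_{k=N}^{n}(1-\gamma_k).\tag{3.5}$$

The product tends to $0$ because $\sum\gamma_k=\infty$. As $\varepsilon$ is arbitrary, $x_n\to0=x^*$. □

For a single-valued nonexpansive mapping, demiclosedness is automatic.

**Corollary 3.3.** *Let $K$, $F$, $f$, $\{\alpha_n\}$ and $\{\theta_n\}$ be as in Theorem 3.2, and let $T:K\to K$ be nonexpansive with $\Omega\neq\emptyset$. Then (3.1), with $u_n=T(J_\lambda^Fx_n)$, converges strongly to the solution $x^*\in\Omega$ of (3.2).*

*Proof.* Browder's demiclosedness principle [5, Chapter 4] states that $I-S$ is demiclosed at $0$ for every nonexpansive $S:K\to K$. Apply it to $S=T\circ J_\lambda^F$ and use Theorem 3.2. □

## 4 Application

We recover the application in [17] to the split feasibility problem of Censor and Elfving [7]. Let $A:H\to H_2$ be a nonzero bounded linear operator into a real Hilbert space, and let $Q\subset H_2$ be nonempty, closed and convex. The problem asks for a point of $\Gamma=\{x\in K:Ax\in Q\}$.

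**Theorem 4.1.** *Let $K$, $F$, $f$, $\{\alpha_n\}$ and $\{\theta_n\}$ be as in Theorem 3.2. Suppose that $\Gamma\cap\operatorname{argmin}_KF\ne\emptyset$ and $0<\mu<2/\|A\|^2$. Then (3.1), with*

$$u_n=P_K\big(I-\mu A^*(I-P_Q)A\big)J_\lambda^Fx_n,$$

*converges strongly to a point of $\Gamma\cap\operatorname{argmin}_KF$.*

*Proof.* For this range of $\mu$, the mapping $T=P_K(I-\mu A^*(I-P_Q)A)$ is nonexpansive, and $Fix(T)=\Gamma$ whenever $\Gamma\ne\emptyset$; see [6, 21]. So Corollary 3.3 applies. □

We add three remarks on the proof of Theorem 3.2.

(1) Unlike the first two routes of the Introduction, it never examines where $\|x_n-x^*\|$ increases, either directly or inside a lemma. Unlike (1.1), the quantity $\Phi_n$ has no term of unknown sign and does not involve $x_{n+1}$. This is why the boundedness step, the finiteness check and the change of index all disappear. The only argument on real recursions is the passage to (3.5), which is the elementary case of Xu's lemma [20] written out in full.

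(2) Condition (ii) was used only to obtain $\theta_n(1-\theta_n)/\alpha_n\to\infty$, so this weaker condition may replace it. For example, $\alpha_n=1/(n+2)$ and $\theta_n=1/\sqrt{n+2}$ are admissible.

(3) The weak-limit step applies to any pairs $(x_n,u_n)$ with $u_n\in T(J_\lambda^Fx_n)$, whether or not they come from the algorithm. Let $m_n$ be the infimum of $\Phi_n$ over all such pairs. Applying the step to pairs within $1/(n+1)$ of the infimum gives $\liminf m_n\ge\|w\|^2$. So the index $N$ in (3.5) can be chosen independently of the orbit. With the origin at $x^*$, (3.4) also gives $\|x_N\|\le\max\{\|x_0\|,\|w\|\}$. The convergence is therefore uniform over bounded sets of starting points and over all selections $u_n$.

Finally, we show that $Fix(T\circ J_\lambda^F)\neq\emptyset$ cannot replace $\Omega\ne\emptyset$.

**Example 4.2.** Take $H=K=\mathbb R$, $F(x)=x^2/2$, $Tx=\{1\}$ for all $x$, and any contraction $f$. The mapping $T$ is quasi-nonexpansive, its only fixed point is $1$, and $T1=\{1\}$. Moreover $T\circ J_\lambda^F=T$, so $Fix(T\circ J_\lambda^F)=\{1\}$ and $I-T\circ J_\lambda^F$ is demiclosed at $0$. With any parameters satisfying (i) and (ii), all the printed hypotheses of [17, Theorem 3.2] hold. However, $\operatorname{argmin}F=\{0\}$, so $\Omega$ is empty and the printed conclusion fails.
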